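# Coopetition Radius: how freely cooperation and competition can be assigned to coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absolute coopetition index of Aleandri and Dall'Aglio gives each coalition of a monotone TU-game a score in $[-1,1]$. We ask which scores different coalitions can have in the same game. Fix $k\ge2$ and a committee of $m$ players, and allow the game to have further players. The *coopetition radius* is the supremum of the $\rho$ such that the scores of the $k$-player coalitions of the committee can be prescribed independently in $[-\rho,\rho]$. We find its order in $m$ for every symmetric internal distribution with full support and every external distribution generated by a probability measure $\mu$ on $[0,1]$. The radius is $1$ if the support of $\mu$ contains $0$ or $1$. For the Banzhaf weights and odd $k$, it is $0$ once $m\ge2k$. For every other choice of $\mu$ and $k$, it has order $m^{-(k-1)/2}$.

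For the Shapley–Owen and Uniform Shapley indices, with $k$ fixed and $m$ large, the radius stays bounded away from zero even without further players. For the Banzhaf index, the matrix of pair scores is always a difference of two correlation matrices, and every such difference, divided by $11$, occurs.

## 1 Introduction

In a parliament or a consortium, a member typically needs some colleagues and can be replaced by others. Describing such a body calls for a map of its cooperative and competitive groups. Since the groups overlap, it is not clear which maps can arise from a single game.

Aleandri and Dall'Aglio introduced the coopetition index for simple games in [1] and extended it to monotone TU-games in [2]. Dividing it by the generalized value of the coalition gives an absolute index with range $[-1,1]$, intended for comparisons across coalitions. This range describes one coalition at a time, and it is the same for the Banzhaf, Uniform Shapley and Shapley–Owen indices.

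In this paper we ask how much of the range is available to many coalitions at once. We consider the $k$-player coalitions of a committee of $m$ players, inside a game that may also have outsiders. The coopetition radius measures the largest cube, centred at zero, of score vectors that monotone games attain. For symmetric internal distributions with full support, Theorem 3.8 gives its order in terms of the measure $\mu$ that generates the external distribution.

| Measure $\mu$ and size $k$ | Radius | Examples |
|---|---|---|
| support contains $0$ or $1$ | $1$ | Shapley–Owen, Uniform Shapley |
| point mass at $1/2$, $k$ odd | $0$ for $m\ge 2k$ | Banzhaf, $k$ odd |
| all other cases | of order $m^{-(k-1)/2}$ | Banzhaf, $k$ even |

Thus indices with the same individual range have very different joint ranges. Section 4 goes further for the classical indices. For the two Shapley indices, outsiders make it possible to prescribe scores in $(-1,1)$ for all sizes $k\geq2$ at once. Without outsiders, a cube of constant radius survives for each fixed $k$ and large $m$. For the Banzhaf index, we describe the whole joint range on pairs up to a factor of $11$.

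On pairs, the coopetition index is the interaction index of Grabisch and Roubens [8], and the closest earlier results concern interactions. Grabisch and Miranda [7] give exact bounds for a single interaction coefficient of a monotone game. In a simple game, an inequality of Talagrand [15] bounds the sum of the squared Banzhaf pair interactions by a constant times $V\log(e/V)$, where $V$ is the sum of the squared Banzhaf values. Bounds on magnitudes alone cannot limit the radius, because the unanimity game gives score $1$ to every coalition. The obstructions found here depend on the signs.

## 2 Basic Notation

The sizes of sets $N,M,S,T,R,A,B$ are written $n,m,s,t,r,a,b$, and $i$, $ij$ stand for $\{i\}$, $\{i,j\}$. The family of $k$-element subsets of $M$ is $\binom Mk$.

A *game* on a finite set $N$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. All indices below depend only on differences of worths, so we identify an arbitrary set function $v$ with the game $v-v(\emptyset)$. A game is *monotone* if it is nondecreasing under inclusion. It is *simple* if, in addition, its values lie in $\{0,1\}$ and $v(N)=1$. Decomposing into level sets shows that every monotone game is a nonnegative combination of simple games. The unanimity game of $W\neq\emptyset$ is $u_W(R)=\mathbf 1[W\subseteq R]$, and the dual of $v$ is $v^*(R)=v(N)-v(N\setminus R)$.

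An *internal family* $p$ assigns to each $S$ with $s\ge2$ a probability distribution $p_S$ on the partitions $\{S_1,S_2\}$ of $S$ into two nonempty blocks. **We assume throughout that $p_S(\{S_1,S_2\})$ is positive and depends only on the sizes of the blocks.** Expectation under $p_S$ is written $\mathbb E_p$.

A probability measure $\mu$ on $[0,1]$ generates the *external family*
$$q_S(T)=\int x^t(1-x)^{n-s-t}\,\mu(dx),\qquad T\subseteq N\setminus S,$$
where $0^0=1$. This is the usual representation of semivalue weights [5, 13].

**Definition 2.1** ([1, 2, 13]). The *generalized value* of a nonempty coalition $S$ is
$$\Phi^v_\mu(S)=\sum_{T\subseteq N\setminus S}q_S(T)\big(v(S\cup T)-v(T)\big).$$
For $s\ge2$, the *attitude* and the *coopetition index* are
$$\mathcal A^v(S,T)=\mathbb E_p\big[v(S\cup T)-v(S_1\cup T)-v(S_2\cup T)+v(T)\big],$$
$$\mathcal C^v_\mu(S)=\sum_{T\subseteq N\setminus S}q_S(T)\,\mathcal A^v(S,T).$$
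The *absolute coopetition index* is $\widehat{\mathcal C}^v_\mu(S)=\mathcal C^v_\mu(S)/\Phi^v_\mu(S)$, with value $0$ if the denominator vanishes.

For monotone games, $|\mathcal C^v_\mu(S)|\le\Phi^v_\mu(S)$. The Banzhaf index has $\mu=\delta_{1/2}$ and uniform $p_S$. The Uniform Shapley index has Lebesgue measure and uniform $p_S$. The Shapley–Owen index has Lebesgue measure and $p_S(\{R,S\setminus R\})=\frac{2\,r!(s-r)!}{(s-1)s!}$.

When $\mu=\delta_x$ we use the subscript $x$. The set $T$ is then *$x$-random*: it contains each available player independently with probability $x$. We will use four direct consequences of the definitions.

- **(P1)** $\mathcal C^v_\mu(S)$ and $\Phi^v_\mu(S)$ are linear in $v$. They do not change when null players are added outside $S$, so games on different player sets can be added.
- **(P2)** Let $S\subseteq M\subseteq N$. For $R\subseteq M$ put $v_x(R)=\mathbb E\,v(R\cup D)$, where $D\subseteq N\setminus M$ is $x$-random. Then $\mathcal C^v_\mu(S)=\int\mathcal C^{v_x}_x(S)\,\mu(dx)$, and likewise for $\Phi$. If $v$ is monotone, so is $v_x$.
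- **(P3)** $\mathcal C^{v^*}_{1-x}(S)=-\mathcal C^v_x(S)$ and $\Phi^{v^*}_{1-x}(S)=\Phi^v_x(S)$.
- **(P4)** If $v$ is monotone and $i\in S$, then $\Phi^v_x(S)\ge\Phi^v_x(i)$.

## 3 The coopetition radius

Fix a set $M$, the *committee*, and an integer $k$ with $2\le k\le m$. In a game on $N\supseteq M$, the players of $N\setminus M$ are *outsiders*.

**Definition 3.1.** The *joint range* $\mathcal R_k(m)$ is the set of vectors $\big(\widehat{\mathcal C}^v_\mu(S)\big)_{S\in\binom Mk}$, where $v$ is a monotone game on some finite $N\supseteq M$. The *coopetition radius* is
$$\rho_k(m)=\sup\Big\{\rho\ge0:\ [-\rho,\rho]^{\binom Mk}\subseteq\mathcal R_k(m)\Big\}.$$

Let $\mathcal F$ be a family of subsets of $M$, each with at least two players. Unless otherwise stated, $\mathcal F=\binom Mk$. A *pattern* is a vector $\sigma\in\{-1,1\}^{\mathcal F}$. A monotone game *realizes $\sigma$ with intensity $\rho$* if $\sigma_S\widehat{\mathcal C}^v_\mu(S)\ge\rho$ for all $S\in\mathcal F$. The first lemma shows that it is enough to realize patterns.

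**Lemma 3.2.** Suppose that every pattern $\sigma$ is realized with intensity $\rho>0$ by some game $v_\sigma$. Then, for every $z\in[-\rho,\rho]^{\mathcal F}$, some convex combination $v$ of the games $v_\sigma$ has $\widehat{\mathcal C}^v_\mu(S)=z_S$ for all $S\in\mathcal F$.

*Proof.* Consider the vectors $Z^\sigma=\big(\mathcal C_\mu^{v_\sigma}(S)-z_S\Phi_\mu^{v_\sigma}(S)\big)_{S\in\mathcal F}$. They satisfy $\sigma_SZ^\sigma_S\ge0$. If their convex hull missed the origin, some $y$ would have $y\cdot Z^\sigma<0$ for all $\sigma$. This fails when $\sigma$ agrees in sign with $y$.

Hence some convex combination $v$ has $\mathcal C_\mu^v(S)=z_S\Phi_\mu^v(S)$ for all $S\in\mathcal F$. Every $\Phi_\mu^{v_\sigma}(S)$ is positive because $\rho>0$, so $\Phi_\mu^v(S)>0$. ∎

Next, outsiders can concentrate the external distribution near any point of the support of $\mu$.

**Lemma 3.3.** Let $x\in\operatorname{supp}\mu$ and let $v$ be a monotone game on $M$. There are monotone games $w_b$ on supersets of $M$ such that, for all $S\subseteq M$ with $s\geq2$,
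$$\mathcal C^{w_b}_\mu(S)\to\mathcal C^v_x(S),\qquad\Phi^{w_b}_\mu(S)\to\Phi^v_x(S)\qquad(b\to\infty).$$

*Proof.* Take a set $B$ of $b$ outsiders and let $\ell=\lfloor bx\rfloor$. For $R\subseteq M$ and $D\subseteq B$, define the monotone game
$$w(R\cup D)=\begin{cases}0,&|D|<\ell,\\ v(R),&|D|=\ell,\\ v(M),&|D|>\ell.\end{cases}$$
Put $\beta_b(y)=\binom b\ell y^\ell(1-y)^{b-\ell}$, which is positive near $x$, and $w_b=w/\int\beta_b\,d\mu$. By (P2),
$$\mathcal C^{w_b}_\mu(S)=\int\mathcal C^v_y(S)\,\mu_b(dy),$$
where $\mu_b$ is the probability measure proportional to $\beta_b\,d\mu$. The same holds for $\Phi$. The integrands are polynomials in $y$, so it suffices to show that $\mu_b\to\delta_x$ weakly.

The functions $g_b(y)=y^{\ell/b}(1-y)^{1-\ell/b}$ converge uniformly on $[0,1]$ to $y^x(1-y)^{1-x}$; for $x\in\{0,1\}$ they equal it. The limit is continuous and has its only maximum at $x$. Given a neighbourhood $U$ of $x$, there are therefore a neighbourhood $U'$ of $x$ and numbers $0<\gamma<\gamma'$ such that, for large $b$, we have $g_b\le\gamma$ outside $U$ and $g_b\ge\gamma'$ on $U'$. Since $\mu(U')>0$,
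$$\mu_b([0,1]\setminus U)\le(\gamma/\gamma')^b/\mu(U')\to0.\qquad∎$$

### 3.1 An obstruction from critical players

Write $\Delta_{ij}v(T)=v(T\cup ij)-v(T\cup i)-v(T\cup j)+v(T)$. For a simple game $v$, the set of players critical at $X$ is
$$\operatorname{Cr}(X)=\{i:\ v(X\cup i)\ne v(X\setminus i)\}.$$
For distinct $i,j\notin T$,
$$\Delta_{ij}v(T)=\mathbf 1[ij\subseteq\operatorname{Cr}(T\cup ij)]-\mathbf 1[ij\subseteq\operatorname{Cr}(T)].\tag{3.1}$$
Indeed, a monotone Boolean function of two variables is a conjunction, a disjunction, or depends on at most one variable. Both sides equal $1$, $-1$ and $0$, respectively. Identity (3.1) restates the classification of pairs in [1, Section 2.2], and it is familiar from second-derivative versions of Russo's formula in percolation.

We combine (3.1) with a random choice of signs, as in the Kahane–Salem–Zygmund inequality [11] and in hypergraph discrepancy [6]. There are doubly exponentially many simple games, but (3.1) reduces the union bound to pairs of coalitions.

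**Proposition 3.4.** Suppose that $\operatorname{supp}\mu\subseteq[\varepsilon,1-\varepsilon]$ with $\varepsilon>0$. All but a fraction $4^{-m}$ of the patterns $\sigma$ have the following property: for every monotone game $v$ on any $N\supseteq M$,
$$\Big|\sum_{S\in\binom Mk}\sigma_S\,\mathcal C^v_\mu(S)\Big|\le\frac{(k+1)k^{k+2}}{\varepsilon^k\,m^{(k-1)/2}}\sum_{S\in\binom Mk}\Phi^v_\mu(S).\tag{3.2}$$

*Proof.* We will find a set of patterns that does not depend on $v$ or $\mu$. By (P1) and (P2), it is then enough to prove (3.2) for simple games on $M$ and for $\mu=\delta_x$, with $\varepsilon\le x\le1-\varepsilon$.

**Step 1: reduction to critical pairs.** Order the players, and let $R^{<i}$ be the set of members of $R$ that precede $i$. Telescoping in both blocks gives
$$v(S\cup T)-v(S_1\cup T)-v(S_2\cup T)+v(T)=\sum_{i\in S_1,\ j\in S_2}\Delta_{ij}v\big(T\cup S_1^{<i}\cup S_2^{<j}\big).$$
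Averaging over partitions, we obtain numbers $\omega_S(ij,R)\in[0,1]$, independent of $v$ and $T$, such that
$$\mathcal A^v(S,T)=\sum_{ij\subseteq S}\ \sum_{R\subseteq S\setminus ij}\omega_S(ij,R)\,\Delta_{ij}v(T\cup R).$$
For $X,W\subseteq M$, define
$$c_S(X,W)=\sum_{ij\subseteq S\cap W\cap X}\omega_S\big(ij,(S\cap X)\setminus ij\big)-\sum_{ij\subseteq(S\cap W)\setminus X}\omega_S(ij,S\cap X).$$
Apply (3.1), putting $X=T\cup R\cup ij$ in its first term and $X=T\cup R$ in its second. With $X\subseteq M$ now $x$-random, the result is
$$\mathcal C^v_x(S)=\mathbb E\left[\frac{c_S(X,\operatorname{Cr}(X))}{x^{|S\cap X|}(1-x)^{k-|S\cap X|}}\right].\tag{3.3}$$

**Step 2: choice of the pattern.** Take independent uniform signs $\sigma_S$. For $X,W\subseteq M$ and $0\le r\le k$, put
$$Z(X,W,r)=\sum_{S:\,|S\cap X|=r}\sigma_S\,c_S(X,W).$$
We have $|c_S(X,W)|\le k^2/2$, and $c_S(X,W)=0$ unless $|S\cap W|\ge2$. Thus $Z=0$ if $|W|\le1$. Otherwise the squared coefficients of $Z$ sum to at most $k^4|W|^2m^{k-2}/8$. By Hoeffding's inequality [10], the bound
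$$|Z(X,W,r)|\le k^2\,|W|\,m^{(k-1)/2}\tag{3.4}$$
fails with probability at most $2e^{-4m}$. The probability that it fails for some $(X,W,r)$ is at most $2(k+1)4^me^{-4m}\le4^{-m}$.

**Step 3: comparison with the generalized values.** Let $\sigma$ satisfy all the bounds (3.4). Since $\mathbb E|\operatorname{Cr}(X)|=\sum_i\Phi^v_x(i)$, formula (3.3) gives
$$\Big|\sum_S\sigma_S\,\mathcal C^v_x(S)\Big|\le(k+1)k^2\varepsilon^{-k}m^{(k-1)/2}\sum_i\Phi^v_x(i).$$
By (P4),
$$\sum_S\Phi^v_x(S)\ge\frac1k\binom{m-1}{k-1}\sum_i\Phi^v_x(i)\ge\frac{m^{k-1}}{k^k}\sum_i\Phi^v_x(i).$$
These two inequalities yield (3.2). ∎

### 3.2 A matching construction

In this subsection $N=M$ and $0<x<1$. The functions
$$\chi_A(R)=\prod_{i\in A}\big(\mathbf 1[i\in R]-x\big),\qquad A\subseteq M,$$
form a basis of the set functions on $M$. Put $d_a=(1-x)^a-(-x)^a$, so that $d_0=0$ and $|d_a|\le1$.

**Lemma 3.5.** There are numbers $\lambda_0,\dots,\lambda_k$, depending only on $k,p,x$, such that for $S\in\binom Mk$ and $A\subseteq S$,
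$$\mathcal C^{\chi_A}_x(S)=\lambda_a,\qquad\Phi^{\chi_A}_x(S)=d_a.$$
Both indices vanish if $A\not\subseteq S$. Moreover, $\lambda_0=\lambda_1=0$, and for $2\le a\le k$ we have $\lambda_a=0$ if and only if $x=1/2$ and $a$ is odd.

*Proof.* A player of $A\setminus S$ contributes an independent factor of mean zero, so both indices vanish when $A\not\subseteq S$. For $A\subseteq S$, direct substitution gives the value of $\Phi$ and
$$\lambda_a=\mathbb E_p\big[d_{|A\cap S_1|}\,d_{|A\cap S_2|}\big].$$
Only partitions that split $A$ contribute, so $\lambda_0=\lambda_1=0$.

Let $a\ge2$. If $x<1/2$, then $d_r>0$ for all $r\ge1$, so $\lambda_a>0$. If $x>1/2$, then $d_r$ has sign $(-1)^{r-1}$, so every contributing term has sign $(-1)^a$. If $x=1/2$, then $d_r$ is positive for odd $r$ and zero for even $r$. In this last case, $\lambda_a\ne0$ exactly when $a$ is a sum of two odd numbers. ∎

The next lemma constructs monotone games whose coopetition indices are products of signs, while their generalized values stay bounded as $m$ grows. It uses Riesz products, a standard interpolation device in harmonic analysis. To preserve monotonicity, we may combine them only with nonnegative coefficients.

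**Lemma 3.6.** Suppose that $k$ is even or $x\ne1/2$. There is $K=K(k,p,x)$ such that, for every $m\geq k$, every $\eta\in\{-1,1\}^M$ and every $\zeta\in\{-1,1\}$, some monotone game $v$ on $M$ satisfies
$$\mathcal C^v_x(S)=\zeta\prod_{i\in S}\eta_i,\qquad\Phi^v_x(S)\le K\qquad\text{for all }S\in\tbinom Mk.$$

*Proof.* For $\alpha,\tau\in[-1,1]$ with $\tau\ne0$, put $\theta_i=\tau(1+\alpha\eta_i)/2$ and
$$f_{\alpha,\tau}=\frac1\tau\prod_{i\in M}(1+\theta_i\chi_i)=\frac1\tau\sum_{A\subseteq M}\Big(\prod_{i\in A}\theta_i\Big)\chi_A.$$
The factors $1+\theta_i\chi_i$ are nonnegative. They are all nondecreasing if $\tau>0$ and all nonincreasing if $\tau<0$. In both cases $f_{\alpha,\tau}$ is monotone.

Lemma 3.5 gives $\Phi_x^{f_{\alpha,\tau}}(S)\le2^k$ and
$$\mathcal C_x^{f_{\alpha,\tau}}(S)=\sum_{j=0}^k\alpha^jg_j(\tau)\,e_j(\eta|_S),\qquad g_j(\tau)=\sum_{a=\max(j,2)}^k\binom{k-j}{a-j}\frac{\lambda_a}{2^a}\,\tau^{a-1},$$
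where $e_j$ is the $j$-th elementary symmetric polynomial. No $g_j$ is the zero polynomial, because $\lambda_k\ne0$.

We claim that the vectors $\big(\alpha^jg_j(\tau)\big)_{j=0}^k$ generate $\mathbb R^{k+1}$ as a convex cone. Otherwise, some $y\ne0$ satisfies
$$\sum_{j=0}^ky_j\,\alpha^jg_j(\tau)\ge0\qquad\text{for all }\alpha,\tau.\tag{3.5}$$
Let $j$ be the least index with $y_j\ne0$.

**Case 1: $j$ is odd.** Fix $\tau$ with $g_j(\tau)\ne0$. The left side of (3.5) then changes sign at $\alpha=0$, a contradiction.

**Case 2: $j$ is even.** The number $a=\max(j,2)$ is even, so $\lambda_a\ne0$. The lowest term of $g_j$ therefore has odd degree $a-1$, and we can choose $\tau$ with $y_jg_j(\tau)<0$. Then (3.5) fails for small $\alpha>0$.

This proves the claim. Consequently $(0,\dots,0,\zeta)$ is a finite nonnegative combination of these vectors, and the combination does not depend on $m$ or $\eta$. Let $v$ be the same combination of the games $f_{\alpha,\tau}$. Since $e_k(\eta|_S)=\prod_{i\in S}\eta_i$, this game has the required properties. ∎

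We also need Blei's form of the Bohnenblust–Hille inequality ([3]; see [4, equation (2)]). For each $k$ there is a constant $\kappa_k$, independent of $m$, such that every real vector $(y_S)_{S\in\binom Mk}$ satisfies
$$\Big(\sum_S|y_S|^{\frac{2k}{k+1}}\Big)^{\frac{k+1}{2k}}\le\kappa_k\max_{\eta\in\{-1,1\}^M}\Big|\sum_Sy_S\prod_{i\in S}\eta_i\Big|.\tag{3.6}$$

**Proposition 3.7.** Let $\mu=\delta_x$ with $0<x<1$, and suppose that $k$ is even or $x\ne1/2$. There is $c=c(k,p,x)>0$ such that every pattern is realized with intensity $c\,m^{-(k-1)/2}$ by a monotone game on $M$.

*Proof.* Put $L=\kappa_km^{(k-1)/2}$. By Hölder's inequality and (3.6),
$$\sum_S|y_S|\le L\max_\eta\Big|\sum_Sy_S\prod_{i\in S}\eta_i\Big|\qquad\text{for all }y.$$
Given a pattern $\sigma$, no linear functional can therefore separate $\sigma/L$ from the vectors $\pm\big(\prod_{i\in S}\eta_i\big)_S$. Hence $\sigma/L$ is a convex combination of them. The corresponding combination $v$ of the games of Lemma 3.6 has $\mathcal C_x^v(S)=\sigma_S/L$ and $1/L\le\Phi_x^v(S)\le K$. It realizes $\sigma$ with intensity $1/(KL)$. ∎

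### 3.3 The three regimes

**Theorem 3.8.** Let $k\ge2$, let $p$ be a symmetric internal family with full support, and let $\mu$ be a probability measure on $[0,1]$.

i) If $\operatorname{supp}\mu$ contains $0$ or $1$, then $\rho_k(m)=1$ for all $m\ge k$.

ii) If $\mu=\delta_{1/2}$ and $k$ is odd, then $\rho_k(m)=0$ for all $m\ge2k$.

iii) For every other choice of $\mu$ and $k$, there are constants $c_1,c_2>0$, depending only on $k,p,\mu$, such that
$$c_1\,m^{-(k-1)/2}\le\rho_k(m)\le c_2\,m^{-(k-1)/2}\qquad\text{for all }m\ge k.$$

*Proof.* **Case i).** At $x=0$ the indices reduce to
$$\Phi^v_0(S)=v(S),\qquad\mathcal C^v_0(S)=v(S)-\mathbb E_p[v(S_1)+v(S_2)].\tag{3.7}$$
Fix a pattern $\sigma$ and $0<\rho<1$. On the nonempty subsets of $M$, define
$$v(R)=\begin{cases}1,&r<k,\\ 2/(1-\rho\sigma_R),&r=k,\\ 2/(1-\rho),&r>k.\end{cases}$$
This game is monotone, and $\widehat{\mathcal C}^v_0(S)=1-2/v(S)=\rho\sigma_S$. By (P3), the dual of the game built for $-\sigma$ has the same scores at $x=1$. Lemma 3.3 shows that, under $\mu$, every pattern is realized with any intensity below $1$. Lemma 3.2 concludes the argument.

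**Case ii).** Choose $k$ disjoint pairs in $M$ and mark one player in each. Let $\mathcal T$ be the family of the $2^k$ coalitions formed by one player from each pair. For $S\in\mathcal T$, let $\sigma_S$ be $1$ or $-1$ according as $S$ has an even or odd number of marked players. We claim that every game satisfies
$$\sum_{S\in\mathcal T}\sigma_S\,\mathcal C^v_{1/2}(S)=0.\tag{3.8}$$
By (P1) and (P2), it suffices to take $v=\chi_A$ with $A\subseteq M$. If $a\ge k$, all terms vanish by Lemma 3.5, because $\lambda_k=0$. If $a<k$, then $A$ misses one of the pairs. Exchanging the two players of that pair reverses $\sigma_S$ and preserves $\mathcal C^{\chi_A}_{1/2}(S)$, so the terms cancel.

By (3.8), no game has $\sigma_S\,\mathcal C^v_{1/2}(S)>0$ for all $S\in\mathcal T$. Thus $\rho_k(m)=0$.

**Case iii).** The support of $\mu$ is a compact subset of $(0,1)$. Take a pattern $\sigma$ given by Proposition 3.4. If $\rho>0$ and $\rho\sigma\in\mathcal R_k(m)$, the corresponding game has
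$$\sum_S\sigma_S\,\mathcal C_\mu^v(S)=\rho\sum_S\Phi_\mu^v(S)>0,$$
and (3.2) gives the upper bound.

For the lower bound, choose $x\in\operatorname{supp}\mu$, with $x\ne1/2$ if $k$ is odd. By Proposition 3.7 and Lemma 3.3, every pattern is realized under $\mu$ with intensity $\frac c2\,m^{-(k-1)/2}$. Now apply Lemma 3.2. ∎

*Remark 3.9.* For $0<x<1$, the construction of Lemma 3.3 can be carried out with simple games. Normalize $v(M)=1$, list the $\ell$-subsets of $B$ as $D_1,\dots,D_L$, and redefine $w(R\cup D_h)=\mathbf 1[v(R)\ge h/L]$. The game $w$ is then simple. In the proof, $v$ is replaced by $\lfloor Lv\rfloor/L$, which tends to $v$.

Consequently, in case iii), simple games with outsiders realize every pattern with intensity of order $m^{-(k-1)/2}$. For Lebesgue measure they realize every pattern with any intensity below $1$: use the games of case i) and a small $x>0$.

## 4 The Shapley and Banzhaf Coopetition Indices

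### 4.1 The Shapley–Owen and Uniform Shapley indices

The support of Lebesgue measure contains both endpoints. This allows us to treat coalitions of all sizes together.

**Theorem 4.1.** Suppose that $\operatorname{supp}\mu$ contains both $0$ and $1$. Assign a number $z_S\in(-1,1)$ to every $S\subseteq M$ with $s\ge2$. Then some monotone game on a superset of $M$ has $\widehat{\mathcal C}_\mu(S)=z_S$ for all these $S$.

*Proof.* Let $\sigma$ be a pattern on these coalitions, extended by $\sigma_i=1$ on singletons. For $L>1$ and $\emptyset\ne R\subseteq M$, define
$$\big(v(R),w(R)\big)=\begin{cases}(L^{2r},L^{2r-1}),&\sigma_R=1,\\ (L^{2r-1},L^{2r}),&\sigma_R=-1.\end{cases}$$
Both games are monotone. By (3.7) and (P3), as $L\to\infty$,
$$\mathcal C^v_0(S)+\mathcal C^{w^*}_1(S)=\sigma_SL^{2s}+O(L^{2s-1}),\qquad\Phi^v_0(S)+\Phi^{w^*}_1(S)=L^{2s}+L^{2s-1}.$$
Apply Lemma 3.3 to $v$ at $x=0$ and to $w^*$ at $x=1$, and add the resulting games. Taking first $L$ and then $b$ large, we realize $\sigma$ with any prescribed intensity below $1$. Lemma 3.2 completes the proof. ∎

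The contrast with the Banzhaf index does not depend on outsiders. For a fixed coalition size, a cube of constant radius remains available when the committee is the whole player set.

**Theorem 4.2.** Let $\mu$ be Lebesgue measure and $k\ge2$. There are $c>0$ and $n_0$, depending only on $k$ and $p$, with the following property. If $n\ge n_0$ and $z\in[-c,c]^{\binom Nk}$, then some monotone game on $N$ itself has $\widehat{\mathcal C}_\mu(S)=z_S$ for all $S\in\binom Nk$.

*Proof.* Assume $n\ge2k$ and fix a pattern $\sigma$ on $\binom Nk$. All implied constants below depend only on $k$ and $p$. For $S\in\binom Nk$, let $T_t$ be a uniformly random $t$-subset of $N\setminus S$. Then
$$(n-k+1)\,\mathcal C^w_\mu(S)=\sum_{t=0}^{n-k}\mathbb E\,\mathcal A^w(S,T_t)=:\Lambda w(S),\tag{4.1}$$
and the analogous formula holds for $\Phi$.

**Step 1: decomposition of the pattern.** Regard $\sigma$ as a symmetric function on $N^k$, equal to zero on tuples with repetitions. We use its Hoeffding decomposition [9]. Let $E_l$ average the $l$-th variable over $N$, and put
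$$h_j=\prod_{l\le j}(I-E_l)\prod_{l>j}E_l\ \sigma.$$
The function $h_j$ is symmetric in its $j$ variables, has mean zero in each of them, and satisfies $|h_j|\le2^j$. Expanding $\prod_l\big((I-E_l)+E_l\big)$ gives
$$\sigma_S=\sum_{j=0}^kH_j(S),\qquad\text{where }H_j(R)=\sum_{A\in\binom Rj}h_j(A).$$
For $j\ge1$, $R\subseteq S$ and $t\le k$, we have
$$\mathbb E\,H_j(R\cup T_t)=H_j(R)+O(1/n).\tag{4.2}$$
To see this, draw the elements of $T_t$ in order and consider a term that involves one of them. Given the others, that element is uniform on $N$ with at most $2k$ players removed. The zero-mean property makes the expectation of the term $O(1/n)$.

**Step 2: a game with the right signs.** For $2\le j\le k$, put $w_j(R)=H_j(R)\mathbf 1[r=k]$. For a fixed partition, each of the four worths in the attitude contributes to (4.1) for just one value of $t$. By (4.2),
$$\Lambda w_j(S)=\mathbb E_p\big[H_j(S)-H_j(S_1)-H_j(S_2)\big]+O(1/n)=\gamma_jH_j(S)+O(1/n),$$
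where $\gamma_j>0$ is the probability that the partition splits a given $j$-subset of $S$.

For $j=1$, put $w_1(R)=H_1(R)\mathbf 1[r=1]$. The only contributions come from singleton blocks at $t=0$ and from $\mathbb E\,w_1(T_1)=O(1/n)$. Thus
$$\Lambda w_1(S)=\gamma_1H_1(S)+O(1/n),\qquad\gamma_1=-p_S(\{i,S\setminus i\})\ne0.$$

For $j=0$, put $w_0=h_0u_N$ and $\gamma_0=1$, so that $\Lambda w_0(S)=H_0(S)$.

The game $w=\sum_jw_j/\gamma_j$ therefore satisfies $\Lambda w(S)=\sigma_S+O(1/n)$. It vanishes outside the sizes $1,k,n$, and $|w|\le K$ for some $K=K(k,p)$.

**Step 3: making the game monotone.** Let $J$ consist of $1,2,k,k+1$ and their images under $l\mapsto n+1-l$. Define
$$g(R)=|\{l\in J:l\le r\}|,\qquad v=w+2Kg.$$
We have $g^*=g$, so $\mathcal C^g_\mu(S)=0$ by (P3) and the symmetry of Lebesgue measure. Hence $\sigma_S\Lambda v(S)\ge1/2$ for all $S$, once $n\ge n_0(k,p)$.

Adding a player to reach size $l$ leaves $v$ unchanged if $l\notin J$, and raises it by an amount in $[0,4K]$ if $l\in J$. Thus $v$ is monotone. Since $|J|\le8$,
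$$(n-k+1)\,\Phi^v_\mu(S)\le4K\sum_{t=0}^{n-k}|J\cap(t,t+k]|\le32Kk.$$
So $v$ realizes $\sigma$ with intensity $c=1/(64Kk)$. Lemma 3.2 adds no players and gives the result. ∎

### 4.2 The Banzhaf index

For $\mu=\delta_{1/2}$, outsiders do not enlarge the joint range, by (P2). On pairs, we can describe the whole range up to a constant factor.

We identify a vector of pair scores with a symmetric matrix with zero diagonal. A *correlation matrix* is a real symmetric positive semidefinite matrix with unit diagonal. Put
$$\mathcal D_m=\{P-Q:\ P,Q\text{ are }m\times m\text{ correlation matrices}\}.$$

We use Grothendieck's inequality in its dual form [14], with Krivine's bound $K_G<1.783<11/6$ [12]. It says that for any unit vectors $\mathbf x_1,\dots,\mathbf x_m,\mathbf y_1,\dots,\mathbf y_m$ in a Euclidean space, there is a random pair $\xi,\eta\in\{-1,1\}^m$ with
$$\mathbb E[\xi_i\eta_j]=\tfrac6{11}\langle\mathbf x_i,\mathbf y_j\rangle\qquad\text{for all }i,j.\tag{4.3}$$

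**Theorem 4.3.** For the Banzhaf index and every $m\ge2$,
$$\tfrac1{11}\mathcal D_m\subseteq\mathcal R_2(m)\subseteq\mathcal D_m.$$

*Proof.* We take $N=M$ and omit the subscript $1/2$. Expanding the definitions gives $\Phi^v(ij)=\Phi^v(i)+\Phi^v(j)$.

**The second inclusion.** First let $v$ be simple and let $X\subseteq M$ be uniformly random. For all $i,j$, including $i=j$, put
$$G^+_{ij}=\mathbb P\big(v(X)=1,\ i,j\in\operatorname{Cr}(X)\big),\qquad G^-_{ij}=\mathbb P\big(v(X)=0,\ i,j\in\operatorname{Cr}(X)\big).$$
These are Gram matrices of indicator functions, so they are positive semidefinite. A critical player belongs to $X$ exactly when $v(X)=1$. Writing $\phi_i=\Phi^v(i)$, we obtain from this and (3.1)
$$G^+_{ii}=G^-_{ii}=\phi_i/2,\qquad\mathcal C^v(ij)=4(G^+_{ij}-G^-_{ij})\quad(i\ne j).$$
Taking nonnegative combinations, we find positive semidefinite matrices with these two properties for every monotone game.

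On the players with $\phi_i>0$, define
$$P_{ij}=\frac{4G^+_{ij}}{\phi_i+\phi_j}=4\int_0^\infty e^{-\tau\phi_i}\,G^+_{ij}\,e^{-\tau\phi_j}\,d\tau,$$
and define $Q$ in the same way from $G^-$. Both matrices have unit diagonal, and the integral shows that they are positive semidefinite. Moreover, $\widehat{\mathcal C}^v(ij)=P_{ij}-Q_{ij}$. Players with $\phi_i=0$ are null and all their pair scores vanish, so we extend $P$ and $Q$ to them by an identity block.

**The first inclusion.** Put $U_W=2^{|W|-1}u_W$ for $W\ne\emptyset$, and $U_\emptyset=0$. Then
$$\Phi^{U_W}(i)=\mathbf 1[i\in W],\qquad\mathcal C^{U_W}(ij)=2\cdot\mathbf 1[ij\subseteq W].$$
For $\alpha\in\{-1,0,1\}^M$, let $W_\pm=\{i:\alpha_i=\pm1\}$ and define the monotone game
$$V_\alpha=2U_{W_+}+2U_{W_-}+U^*_{W_+\cup W_-}.$$
By (P3), $\Phi^{V_\alpha}(i)=3|\alpha_i|$ and $\mathcal C^{V_\alpha}(ij)=2\alpha_i\alpha_j$.

Let $P$ and $Q$ be the Gram matrices of unit vectors $\mathbf p_i$ and $\mathbf q_i$. Apply (4.3) to $\mathbf x_i=(\mathbf p_i,\mathbf q_i)/\sqrt2$ and $\mathbf y_i=(\mathbf p_i,-\mathbf q_i)/\sqrt2$. This gives $\mathbb E[\xi_i\eta_j]=\frac3{11}(P-Q)_{ij}$. Set
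$$\alpha=\frac{\xi+\eta}2,\qquad\beta=\frac{\xi-\eta}2,\qquad v=\mathbb E\big[V_\alpha+V^*_\beta\big].$$
The game $v$ is monotone. Since $|\alpha_i|+|\beta_i|=1$, we have $\Phi^v(i)=3$ and $\Phi^v(ij)=6$. Finally,
$$\mathcal C^v(ij)=2\,\mathbb E[\alpha_i\alpha_j-\beta_i\beta_j]=\mathbb E[\xi_i\eta_j+\xi_j\eta_i]=\tfrac6{11}(P-Q)_{ij}.$$
Hence $\widehat{\mathcal C}^v(ij)=\frac1{11}(P-Q)_{ij}$. ∎

The theorem determines the best intensity of each individual pattern on pairs, within a factor of $11$, by a semidefinite program. It also gives explicit constants for the radius.

**Corollary 4.4.** In every monotone game, the matrix of absolute Banzhaf pair scores of $m\geq2$ players has trace norm at most $2m$. Moreover, for the Banzhaf index,
$$\frac2{11\sqrt{m-1}}\le\rho_2(m)\le\frac{2\sqrt{2m}}{m-1}.$$

*Proof.* The trace norm of $P-Q$ is at most $\operatorname{tr}P+\operatorname{tr}Q=2m$.

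For the upper bound, let $H$ be an $m\times m$ principal submatrix of a symmetric Sylvester–Hadamard matrix of order less than $2m$. Its entries are $\pm1$ and its operator norm is at most $\sqrt{2m}$. If $P-Q$ agrees with $\rho H$ off the diagonal, then
$$\rho\,m(m-1)=\operatorname{tr}\big(H(P-Q)\big)\le2m\sqrt{2m}.$$

For the lower bound, view a pattern $\sigma$ as a matrix with zero diagonal, and split it into its positive and negative spectral parts, $\sigma=\sigma^+-\sigma^-$. The two parts have the same diagonal. Since $(\sigma^++\sigma^-)^2=\sigma^2$,
$$2\sigma^\pm_{ii}=(\sigma^++\sigma^-)_{ii}\le\sqrt{(\sigma^2)_{ii}}=\sqrt{m-1}.$$
Adding a common nonnegative diagonal matrix turns both matrices $2\sigma^\pm/\sqrt{m-1}$ into correlation matrices. Hence $2\sigma/\sqrt{m-1}\in\mathcal D_m$, and Theorem 4.3 and Lemma 3.2 give the bound. ∎

## 5 Conclusions

The common scale $[-1,1]$ conceals a large difference between coopetition indices. With outsiders, the two Shapley indices can express any assignment of scores in $(-1,1)$ to the coalitions of two or more members of a committee. Under the Banzhaf index, some assignments of signs to triples are already impossible among six players. For a fixed even size $k$, all assignments of signs are possible, but for most of them the best intensity has order $m^{-(k-1)/2}$. Small Banzhaf scores in a large body may therefore be forced by the complexity of its pattern of alliances and rivalries.

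We have not optimized the dependence of the constants on $k$ and $\mu$. Without outsiders, our lower bounds cover point masses and Lebesgue measure, and the order of the radius for general $\mu$ remains open. So do the best constant in Theorem 4.2 and a description of the whole Banzhaf joint range for $k\ge3$.
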